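# A converse of the Representer Theorem for fuzzy set-valued M-estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual M-estimators of location for fuzzy data are weighted means of the observations. This paper studies which weighted means arise in this way. Consider a possibly set-valued weighted mean, defined for samples with real frequencies in a convex cone spanning an inner product space of dimension at least two. Suppose that its weights depend only on frequencies and mutual distances, that its graph is closed, and that pooling two samples with common estimates returns exactly those estimates. It is proved that such an estimator is the set of global minimizers of an average loss of the distance, under any one of three regularity conditions: a nonzero, continuous, piecewise smooth influence function at point masses; convex values; or a finite rejection point. No objective function is postulated, and non-convex losses such as Tukey's biweight are covered. Consequently, these requirements force the choice of the global minimizers among the roots of the biweight equation. Within the same class, the spatial median is the only scale equivariant estimator that withstands an outlier.

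**Key words:** random fuzzy set, location M-estimator, Representer Theorem, biweight loss function, axiomatic characterization

## 1 Introduction

M-estimation provides robust alternatives to the Aumann-type mean of a random fuzzy set. Building on Kim and Scott [4], Sinova *et al.* [9] introduced it for fuzzy numbers, and Sinova and Van Aelst [11] treated Tukey's biweight for fuzzy sets. Further theory appears in [10, 12]. Its cornerstone is the Representer Theorem. An M-estimate is a weighted mean, in which the weight of each observation is determined by its distance to the estimate. It is therefore a fuzzy set.

Many other procedures also produce weighted means. One may trim, tune the loss from the data, or select a solution of the reweighting equation by some rule other than global minimization. The question is what distinguishes M-estimators among all these procedures.

The answer given here is consistency under pooling: if two samples have estimates in common, these are the estimates of the pooled sample. Every minimizer of a sum of losses has this property. Theorem 1 proves the converse for weighted means that depend only on frequencies and distances and have a closed graph, under any one of three regularity conditions.

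The closest earlier results are of two kinds. For a real parameter, characterizations by pooling properties are due to Páles [6], Weber [14], Steinwart *et al.* [13], and Barczy and Páles [1]. They rely on the order of the line, and they exclude estimators that jump between distant minimizers. The extension to multidimensional parameters is proposed as future work in [1]; see also Frongillo and Kash [2].

In voting theory, the pooling axiom is that of Young [15]. Young, Myerson [5] and Pivato [7] derive additive scores from it, using symmetry under all permutations of the alternatives. Gilboa and Schmeidler [3] instead start from a ranking of all alternatives. A location estimator supplies only its estimates, and its symmetries are only the isometries.Separating the samples with different estimates by a hyperplane is an idea common to those works. The new step is to use rotations to show that the separating function is a difference of values of one loss function.

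In Section 2, the axioms and the main theorem are stated. Section 3 proves it for estimators with a regular influence function, and Section 4 treats the two conditions that involve no smoothness. Consequences and an example are presented in Section 5, and concluding remarks in Section 6.

## 2 Weighted mean estimators of location for fuzzy data

Let $\mathcal C$ be a convex cone in a real inner product space such that $E=\mathcal C-\mathcal C$ has dimension at least two, and put $D(x,y)=|x-y|$. The space $\mathcal F_c^*(\mathbb R^p)$, with any of the metrics used in [11], is such a cone. So are the trapezoidal fuzzy numbers, the compact intervals, and $\mathbb R^d$ for $d\ge2$.

A *sample* is a nonzero finite measure $P=\sum_{i=1}^np_i\delta_{x_i}$ on $\mathcal C$, with real frequencies $p_i>0$. The pooled sample is $P+Q$. Write $f(P)=\int f\,dP$.

**Definition 1.** A **weighted mean estimator** assigns to every sample $P$ a non-empty subset $T(P)$ of the convex hull of its observations, with $T(\lambda P)=T(P)$ for $\lambda>0$. The **M-estimator** with loss function $\rho$ is
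$$T_\rho(P)=\arg\min_{t\in\mathcal C}L_P(t),\qquad L_P(t)=\sum_ip_i\,\rho(D(x_i,t)).$$

The following properties will be considered.

- **(A1) Dependence on distances.** If $D(x_i,x_j)=D(y_i,y_j)$ for all $i,j$, and $\omega_i$ are convex weights, then $\sum\omega_ix_i\in T(\sum p_i\delta_{x_i})$ implies $\sum\omega_iy_i\in T(\sum p_i\delta_{y_i})$.
- **(A2) Pooling.** If $T(P)\cap T(Q)\neq\emptyset$, then $T(P+Q)=T(P)\cap T(Q)$.
- **(A3) Closed graph.** Let $P_k$ have $n$ observations, with $n$ fixed. If its observations and frequencies converge, with limit measure $P\ne0$, and $T(P_k)\ni t_k\to t$, then $t\in T(P)$. Some frequencies may tend to zero.

A function $\psi:[0,\infty)\to[0,\infty)$ will be called *regular* if it is continuous and piecewise $C^1$, with finitely many corners and one-sided derivatives there, and if $\psi(0)=0$ and $\psi'(0)=1$. Put $\phi(r)=\psi(r)/r$, $\phi(0)=1$ and $\Psi(x)=\phi(|x|)x$. The derivatives of the Huber, Hampel and Tukey losses are regular.

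**Theorem 1.** *Let $T$ be a weighted mean estimator satisfying (A1)–(A3). Then $T=T_\rho$ for some loss function $\rho$ under any of the following assumptions.*

**(a)** *$T$ has a regular influence function $\psi$ at point masses. That is, for all $x$ and $Q$, and any $t_\varepsilon\in T(\delta_x+\varepsilon Q)$,*
$$\lim_{\varepsilon\downarrow0}\frac{t_\varepsilon-x}{\varepsilon}=\int\Psi(y-x)\,dQ(y).$$
*In this case $\rho(r)=\int_0^r\psi$.*

**(b)** *Every $T(P)$ is convex, for instance a single point. In this case $\rho$ is convex, strictly increasing, and unique up to a positive factor once $\rho(0)=0$.*

**(c)** *$T$ has a finite rejection point $c$. That is, $t\in T(P+p\delta_x)$ and $D(x,t)>c$ imply $t\in T(P)$. In this case $\rho$ is bounded, lower semicontinuous and eventually constant.*

*Conversely, every M-estimator with a continuous loss that is a weighted mean estimator satisfies (A1)–(A3).*

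The converse is immediate. For (A1), note that the distances from $\sum\omega_ix_i$ to the observations are determined by their mutual distances.

**Reduction to Euclidean space.** Every polytope in $E$ can be translated into $\mathcal C$. By (A1), $T$ therefore extends to samples in $E$ and commutes with isometries. The assumptions hold on every finite-dimensional subspace.

It suffices to prove the theorem on $\mathbb R^d$, $d\geq2$, with a loss that does not depend on $d$. Indeed, $T(P)$ is then the set of minimizers over every finite-dimensional subspace containing the data, hence over $E$, hence over $\mathcal C$. Sections 3 and 4 work in $\mathbb R^d$.

Put $C_t=\{P:t\in T(P)\}$, a convex cone. Since $T(\delta_t)=\{t\}$, (A2) gives
$$t\in T(P)\ \Longrightarrow\ T(P+\lambda\delta_t)=\{t\}\quad\text{for all }\lambda>0.\tag{1}$$

**Lemma 1.** *If $\rho$ is continuous and non-decreasing, and $T_\rho(P)\subset T(P)$ for all $P$, then $T=T_\rho$.*

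*Proof.* Minimizers exist, because projection on the convex hull of the data increases no distance. If $t\in T(P)$, then (1) shows that $t$ minimizes $L_{P+\lambda\delta_t}$. Let $\lambda\downarrow0$. ∎

## 3 Estimators with a regular influence function

Assume (a), and put $G_P(t)=\int\Psi(x-t)\,dP(x)=-\nabla L_P(t)$. If $t\in T(P)$, then $T(\delta_t+\varepsilon P)=\{t\}$ by (1). Hence
$$t\in T(P)\ \Longrightarrow\ G_P(t)=\sum_ip_i\,\phi(|x_i-t|)(x_i-t)=0.\tag{2}$$
This is the equation of the Representer Theorem. **From now on only (2) is used, and not (a).** The task is to show that $T$ selects exactly the roots that minimize $L_P$ globally.

If $\phi$ is constant, the only root is the mean and there is nothing to prove. Assume that it is not constant.

### 3.1 Local behaviour

A root $t$ of $G_P$ is called *regular* if no distance $|x_i-t|$ is a corner of $\psi$ and the Hessian $H_P(t)$ of $L_P$ is invertible. The point $t$ is a regular root for $\delta_t$, with Hessian the identity.

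Let $B=\sum p_i\delta_{x_i}$ have distinct observations, and fix $R>\max|x_i|$. A positive measure on $\{|x|\le R\}$ is called *$\delta$-close* to $B$ if its mass in the $\delta$-ball around each $x_i$ differs from $p_i$ by less than $\delta$, and its remaining mass is less than $\delta$.

**Lemma 2.** *Suppose that $T(B)$ is a finite set of regular roots. There are disjoint balls around them with the following property. For all $n$ and $R$ there is $\delta>0$ such that, if a sample $P$ with at most $n$ observations is $\delta$-close to $B$, then $T(P)$ lies in the union of the balls, and each ball contains at most one root of $G_P$.*

*Proof.* The first assertion follows from (A3) and compactness. The map $\Psi$ is locally Lipschitz, and it is $C^1$ near each $x_i-t$ with $t\in T(B)$. On a small ball around $t$, and for small $\delta$, the map $\nabla L_P$ thus differs from the linear map $H_B(t)$ by a map with Lipschitz constant less than $\|H_B(t)^{-1}\|^{-1}$. It is therefore injective there. ∎

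Taking $B=\delta_t$ gives
$$G_P(t)=0\ \Longrightarrow\ T(P+\kappa\delta_t)=\{t\}\quad\text{for large }\kappa.\tag{3}$$

**Lemma 3.** *If $t\in T(P)$ is a regular root, then $H_P(t)$ is positive definite.*

*Proof.* Let $t=0$, and suppose that $H_P(0)e=-\lambda_0e$ with $|e|=1$ and $\lambda_0>0$. Let $\sigma_e$ fix $e$ and equal $-I$ on $e^\perp$. Replacing $P$ by $(P+\sigma_eP)/2$ preserves the hypotheses. It also makes $G_P(\tau e)$ parallel to $e$.

Some observation $x$ has $\langle\Psi(x),e\rangle>0$. Otherwise all these numbers vanish by (2). Each observation then satisfies $\langle x,e\rangle=0$ or $\psi(|x|)=\psi'(|x|)=0$, which gives $\langle H_P(0)e,e\rangle\ge0$. Put $\nu=\delta_x+\delta_{\sigma_ex}$.

Choose $\kappa\in(0,\lambda_0)$ such that $0$ is a regular root for $P+(\lambda_0-\kappa)\delta_0$. For small $\tau>0$, choose $\lambda$ and $\gamma$ so that $\tau e$ is a root for both
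$$Q=P+\lambda\delta_0\qquad\text{and}\qquad Q_1=\kappa\delta_0+\gamma\nu.$$
As $\tau\downarrow0$, one has $\lambda\to\lambda_0$ and $0<\gamma\to0$. Thus $Q_2=Q-Q_1$ is a sample, and it also has the root $\tau e$.

The limits of $Q_1$ and $Q_2$ have the single estimate $0$, which is a regular root. Lemma 2 gives $T(Q_1)=T(Q_2)=\{\tau e\}$, so $T(Q)=\{\tau e\}$ by (A2). This contradicts (1). ∎

### 3.2 Samples with two estimates

Call $\ell>0$ *good* if $t\in T(P)$ and $|s-t|=\ell$ always imply $L_P(t)\le L_P(s)$. The good numbers form a closed subset of $(0,\infty)$. The next result is the core of the proof.

**Proposition 1.** *Let $b=-a=\frac\ell2e_1$, and let $B$ be invariant under all sign changes of the coordinates. Suppose that $T(B)=\{a,b\}$, that both roots are regular, and that the vectors $\Psi(x-a)-\Psi(x-b)$, with $x$ an observation of $B$, span $\mathbb R^d$. Then $\ell$ is good.*

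*Proof.* Call the elements of $C_a\cap C_b$ *ties*. Let $\sigma x=-x$, and let $m$ change the sign of $x_1$ only. Both maps exchange $a$ and $b$. For $\Gamma\in\{\sigma,m\}$, Lemma 2 and (A1) show that
$$\text{a $\Gamma$-invariant sample close to $B$ with root $a$ is a tie.}\tag{4}$$
Here closeness is understood as in Lemma 2, for a bounded number of observations.

By the spanning assumption, there are $\sigma$-invariant signed measures $N_v$ on the support of $B$, linear in $v\in\mathbb R^d$, with $G_{N_v}(a)=v$. For $u,v$ in a bounded set and small $\varepsilon>0$,
$$P_{u,v}=B+\varepsilon\big(\delta_u+\delta_{-v}-N_{\Psi(u-a)+\Psi(-v-a)}\big)$$
is a sample close to $B$ with root $a$. By (4), $P_{u,u}$ is a tie. In particular, every point is an observation of some tie.

*Step 1. A supporting function.* On the space of finitely supported signed measures $Q$ with $G_Q(a)=0$, define
$$W(Q)=\inf\{\kappa\in\mathbb R:\ Q+\kappa\delta_a+S\in C_a\text{ for some tie }S\}.$$
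A suitable tie makes $Q+S$ positive, so $W<\infty$ by (3). Also $W(0)=0$, because $S-\kappa\delta_a\in C_a$ with $\kappa>0$ would give $T(S)=\{a\}$ by (1). Thus $W$ is finite and sublinear.

By the Hahn–Banach theorem, some linear functional is dominated by $W$. Extend it to all finitely supported signed measures, so that it is integration of a function $f$. The definition of $W$ yields
$$f(P)\le0\ \text{ on }C_a,\qquad f(S)=0\ \text{ for ties }S,\qquad f(a)=-1.\tag{5}$$

*Step 2. Continuity.* Fix $x$ and a small $\kappa>0$. By (1), $T(P_{x,x}+\kappa\delta_a)=\{a\}$. By (A3) and Lemma 2, $P_{u,v}+\kappa\delta_a\in C_a$ for $u,v$ near $x$. Hence $f(P_{u,v})\le\kappa$, whereas $f(P_{v,v})=0$. Subtraction gives
$$\varepsilon\,(f(u)-f(v))\le\kappa+o(1)\qquad(u,v\to x).$$
Since $\kappa$ is arbitrary, $f$ is continuous. Averaging over the isometries that fix $a$ and $b$ preserves (5). We may therefore assume that $f$ is invariant under them.

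*Step 3. Differentiation along rotations.* Let $U_\theta$ be the rotation about $a$ in the first two coordinates, with generator
$$\mathcal R=(x_1-a_1)\partial_2-x_2\partial_1.$$
Fix $\Gamma\in\{\sigma,m\}$ and a large $R$. If $\delta$ is small, every $\Gamma$-invariant measure $\mu$ that is $\delta$-close to $B$ and has root $a$ satisfies
$$f(\mu)=0,\qquad (f\circ U_\theta)(\mu)\le0\quad\text{for all }\theta.\tag{6}$$

To see this, use Richter's theorem [8]: the integrals of $k$ integrable functions under a positive measure are reproduced by a positive measure with at most $k$ atoms. Apply it on each $\delta$-ball and on the remainder, to the functions $1$, $\Psi(\cdot-a)$, $f$, $f\circ U_\theta$ and their compositions with $\Gamma$. Then symmetrize by $\Gamma$. The number of atoms is bounded independently of $\delta$ and $\theta$, so the result is a tie by (4). Its rotation about $a$ belongs to $C_a$, and (5) gives (6).

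There is such a measure with a smooth compactly supported density $\beta$ that is positive on $\{|x|<R\}$. Indeed, mollify $B$, add a small smooth radial function that is positive exactly there, restore the root with a mollified $N_v$, and average over the sign changes.

Let $q$ be a $\Gamma$-invariant test function supported in this ball, with $G_q(a)=0$. Then (6) applies to $\beta\pm\varepsilon q$ for small $\varepsilon$. The second expression in (6) is differentiable in $\theta$ and maximal at $0$. In the sense of distributions, it follows that
$$\langle f,q\rangle=\langle\mathcal Rf,q\rangle=0.$$

Write $\Psi_a=\Psi(\cdot-a)$ and $\Psi_b=\Psi(\cdot-b)$. Let $\mathcal V$ be the span of their components $\Psi_a^j,\Psi_b^j$. Any test function annihilated by $\mathcal V$ becomes an admissible $q$ after symmetrization, since $R$ is arbitrary. Therefore
$$g+g\circ\Gamma\in\mathcal V\qquad\text{for }g\in\{f,\mathcal Rf\},\ \Gamma\in\{\sigma,m\}.\tag{7}$$

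*Step 4. Identification of $f$.* The distribution $\mathcal Rf$ is odd in $x_2$ and even in $x_3,\dots,x_d$. Hence $(\mathcal Rf)\circ\sigma=-(\mathcal Rf)\circ m$. Adding the two instances of (7) gives $\mathcal Rf\in\mathcal V$. By parity, $\mathcal Rf$ is a combination of $\Psi_a^2$ and $\Psi_b^2$, where superscripts denote components.

For $\rho_a=\rho(|\cdot-a|)$ and $\rho_b=\rho(|\cdot-b|)$, direct computation gives
$$\mathcal R\rho_a=0,\qquad \mathcal R\rho_b=\ell\,\Psi_b^2,\qquad \mathcal R\Psi_a^1=-\Psi_a^2.$$
Consequently, for some constants $\alpha,\alpha'$,
$$f=\alpha(\rho_a-\rho_b)+\alpha'\Psi_a^1+h,\qquad\mathcal Rh=0.$$
The continuous function $h$ is invariant under $U_\theta$ and under the isometries fixing $a$ and $b$. It is thus radial about $a$, say $h(x)=k(|x-a|^2)$.

By (7), $h+h\circ m\in\mathcal V$. This function is even in every coordinate, so it equals $\gamma(\Psi_a^1-\Psi_b^1)$ for some $\gamma$. Put $\xi=|x-a|^2$, $\zeta=|x-b|^2$ and $\varphi(\xi)=\phi(\sqrt\xi)$. Then
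$$k(\xi)+k(\zeta)=\frac{\gamma}{2\ell}\Big[\varphi(\xi)(\xi-\zeta+\ell^2)+\varphi(\zeta)(\zeta-\xi+\ell^2)\Big].\tag{8}$$
Since $d\ge2$, this holds on the open set $|\sqrt\xi-\sqrt\zeta|<\ell<\sqrt\xi+\sqrt\zeta$, whose projections are $(0,\infty)$.

An identity $u(\xi)+u(\zeta)=0$ on this set makes the distribution $u$ locally constant, hence constant, hence zero. Applying $\partial_\xi\partial_\zeta$ to (8) gives such an identity for $u=\gamma\varphi'$. As $\phi$ is not constant, $\gamma=0$. Then (8) gives $k=0$.

Finally, $-1=f(a)=-\alpha\rho(\ell)$, so $\alpha>0$. For $P\in C_a$, (2) and (5) yield
$$0\ge f(P)=\alpha\,(L_P(a)-L_P(b)).$$
By (A1), $\ell$ is good. ∎

**Lemma 4.** *If $T(B)=\{a,b\}$ with $a\ne b$, then $|a-b|$ is good.*

*Proof.* Take $b=-a$. After pooling $B$ with its image under $x\mapsto-x$, we may assume that it is symmetric.

The vectors $\chi(y)=\Psi(y-a)-\Psi(y-b)$ span $\mathbb R^d$. Indeed, their span is invariant under the isometries fixing $a$ and $b$. The axial component is nonzero for $y$ between $a$ and $b$ and near $a$. The transversal component cannot vanish identically, since $\phi$ is not constant.

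Choose a basis $\chi(y_1),\dots,\chi(y_d)$, and put
$$B_w=B+\sum_jw_j(\delta_{y_j}+\delta_{-y_j}),\qquad w_j>0.$$
Then $G_{B_w}(t)=G_B(t)+M(t)w$, where the matrix $M(t)$ is invertible near $a$. There, the root equation reads $w=-M(t)^{-1}G_B(t)$. The right-hand side is Lipschitz, and it is $C^1$ off finitely many spheres. The image of these spheres is null, and so is the set of critical values, by Sard's theorem. Thus, for almost every $w$, all roots near $a$ are regular. By symmetry the same holds near $b$.

For such a small $w$, the set $T(B_w)$ is finite and consists of two non-empty clusters, near $a$ and near $b$. Take a linear functional that is injective on this set, and let $a',b'$ be its maximizers on the two clusters. The only points $x\in T(B_w)$ with $a'+b'-x\in T(B_w)$ are $a'$ and $b'$.

Use coordinates centred at $(a'+b')/2$, with first axis through $a'$ and $b'$. Pool the images of $B_w$ under all sign changes. By (A2), the estimates of the pooled sample are exactly $a'$ and $b'$. By Lemma 3, its Hessians there are sums of positive definite matrices, so both roots are regular. The spanning condition persists by continuity.

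Proposition 1 shows that $|a'-b'|$ is good. Let $w\to0$. ∎

### 3.3 Proof of Theorem 1(a)

Let $0\in T_\rho(P)$, and put $P_\lambda=P+\lambda\delta_0$. For $\lambda>0$, the origin is the unique minimizer of $L_{P_\lambda}$. By (3),
$$\lambda^*=\inf\{\lambda>0:0\in T(P_\lambda)\}$$
is finite. By (A3), $0\in T(P_{\lambda^*})$. In view of Lemma 1, it suffices to exclude $\lambda^*>0$.

The map $\nabla L_P$ is locally Lipschitz and has one-sided directional derivatives at $0$. Hence $\nabla L_P(t)=H(t)+o(|t|)$ with $H$ positively homogeneous. Minimality of $0$ gives $\langle H(t),t\rangle\ge0$, and so
$$\langle\nabla L_{P_\lambda}(t),t\rangle\ge(\lambda-o(1))|t|^2\qquad(t\to0).$$

Suppose that $\lambda^*>0$. For $\lambda$ near $\lambda^*$, a fixed neighbourhood of $0$ then contains no other root. Letting $\lambda\uparrow\lambda^*$ and using (A3), we find that the compact set $A=T(P_{\lambda^*})$ contains a nonzero point. The origin is isolated in $A$.

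Let $u\in A$ have maximal norm. Pooling with the image under $x\mapsto u-x$ produces a sample with estimate set $A'=A\cap(u-A)$. Every nonzero $x\in A'$ has $|u-x|\le|u|$, hence $\langle x,u\rangle>0$. Let $s$ minimize $\langle\cdot,u\rangle$ on $A'\setminus\{0\}$. A second pooling produces the estimate set
$$A'\cap(s-A')=\{0,s\}.$$

By Lemma 4, $|s|$ is good. Since $s\in T(P_{\lambda^*})$, this gives $L_{P_{\lambda^*}}(s)\le L_{P_{\lambda^*}}(0)$. This contradicts the uniqueness of the minimizer. ∎

## 4 Estimators with convex values or a finite rejection point

### 4.1 Proof of Theorem 1(b)

*Step 1. One axis.* This step adapts the one-dimensional separation argument of [6, 14]. Fix a unit vector $e$. Let $\sigma_e$ be as in Lemma 3, and let $m$ be the reflection in $e^\perp$. Put
$$I(P)=\{\tau:\tau e\in T(P+\sigma_eP)\}.$$
This is a non-empty compact interval. The rule $I$ inherits (A2) and (A3), and $I(\delta_x)=\{\langle x,e\rangle\}$. Let $\mathcal M_+$ and $\mathcal M_-$ consist of the samples with $I(P)\subset(0,\infty)$ and $I(P)\subset(-\infty,0)$, respectively.

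These cones are convex. Suppose that $P,Q\in\mathcal M_+$ and that $\tau_0\le0$ belongs to $I(P+Q)$. After adding a small mass at $\tau_0e$ to both samples, we have $I(P+Q)=\{\tau_0\}$, while $I(P)$ and $I(Q)$ lie above some $\tau>0$. By connectedness, $\tau$ belongs to $I(P+sQ)$ and to $I(s'P+Q)$ for some $s,s'\in(0,1)$. The sample $P+Q$ is a positive combination of these two, so $\tau\in I(P+Q)$, a contradiction.

By (A3), the convex cone $\mathcal M_+-\mathcal M_-$ is algebraically open in the space of finitely supported signed measures. It does not contain zero, so some linear functional is positive on it. Subtracting its composition with $m$ gives a function $f$ with $f\circ m=-f$ whose integral is positive on $\mathcal M_+$ and negative on $\mathcal M_-$.

If $0\in I(P)$, add a small mass at $0$ and translate by $\pm\tau e$. Letting the added mass vanish gives
$$\int f(x-\tau e)\,dP\le0\le\int f(x+\tau e)\,dP\qquad(\tau>0).$$
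For $P=\delta_x+\delta_{mx}$, this says that $f$ is non-decreasing in direction $e$. Denote its one-sided limits in this direction by $f_\pm$. Then
$$0\in I(P)\iff f_-(P)\le0\le f_+(P).\tag{9}$$
The reverse implication holds because small translations of a sample in $\mathcal M_\pm$ remain in $\mathcal M_\pm$.

*Step 2. All axes.* The function $\psi(r)=f(re)$ is positive and non-decreasing on $(0,\infty)$. Normalize $\psi(r_0)=1$ at a continuity point. For $\langle x,e\rangle>0$, (9) gives
$$[f_-(x),f_+(x)]=\{\kappa\ge0:\ 0\in I(\delta_x+\kappa\delta_{-r_0e})\}.$$
By (A1), (A3) and antisymmetry, $f_\pm$ are therefore Borel off $e^\perp$, bounded on bounded sets there, and of the form $F_\pm(|x|,\langle x,e\rangle)$. The same functions $F_\pm$ serve for every axis.

Monotonicity and Fubini's theorem give $f_+=f_-$ almost everywhere. Hence there is a null set $N$ of radii, containing $0$ and the discontinuities of $\psi$, such that $f_+=f_-$ almost everywhere on each sphere of radius outside $N$.

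Suppose that $0\in T(P)$ and that all $|x_i|\notin N$. For almost every unit vector $e'$, (9) gives $\sum p_iF_+(|x_i|,\langle x_i,e'\rangle)=0$. Multiply by $e'$ and integrate over the sphere. The result is $\sum p_i\chi(|x_i|)x_i/|x_i|=0$ for a positive function $\chi$. By (9), this applies to $\psi(r')\delta_{re}+\psi(r)\delta_{-r'e}$ for $r,r'\notin N$. So $\chi$ is proportional to $\psi$ outside $N$, and
$$\sum_ip_i\,\psi(|x_i|)\,\frac{x_i}{|x_i|}=0.\tag{10}$$

*Step 3. Every minimizer is an estimate.* First, every point in the relative interior of a simplex is an estimate for some frequencies on its vertices. Let $q$ be its barycentric coordinates, and let $\Omega(p)$ be the set of barycentric coordinates of the estimates for normalized frequencies $p$. Kakutani's theorem provides $p$ and $\omega\in\Omega(p)$ with
$$\operatorname{supp}\omega\subset\operatorname{supp}p\subset\arg\min_i\,\omega_i/q_i.$$
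This forces $\omega=q$.

Now put $\rho(r)=\int_0^r\psi$, and let $0\in T_\rho(P)$. Write $x_i=r_iu_i$ with $|u_i|=1$. The subgradient condition reads
$$\sum_ip_ic_iu_i=0,\qquad c_i\in[\psi(r_i-),\psi(r_i+)].$$
For an observation at $0$, the vector $u_i$ is suitably chosen and $c_i\in[0,\psi(0+)]$. By (1), surplus mass at $0$ can be discarded. We may thus assume that such an observation is absent or has $c_i=\psi(0+)>0$; the case of a point mass at $0$ is trivial.

Put $q_i=p_ic_i$. A positive linear dependence is a sum of minimal ones, so by (A2) we may assume that $\sum q_iu_i=0$ is minimal. It is then the only linear dependence among the $u_i$, up to a factor. For any radii $r_i'\notin N$, the points $r_i'u_i$ form a simplex with $0$ in its relative interior. Some frequencies give the estimate $0$, and (10) identifies them:
$$\sum_i\frac{q_i}{\psi(r_i')}\,\delta_{r_i'u_i}\in C_0.$$
Let each $r_i'$ tend to $r_i$ from either available side. The sample $P$ is a convex combination of the limits, so $P\in C_0$.

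Lemma 1 gives $T=T_\rho$. Samples with two observations determine the ratios $\psi(r)/\psi(r')$ at continuity points. This proves uniqueness, and shows that $\rho$ does not depend on $d$. ∎

### 4.2 Proof of Theorem 1(c)

Call two samples *remote* if their convex hulls are more than $2c$ apart. Deleting observations one at a time shows that every estimate lies within $c$ of an observation. An estimate of a sum of pairwise remote samples is thus near exactly one of them. It remains an estimate when any of the others are deleted. By symmetry, $T(\delta_x+\delta_y)=\{x,y\}$ for remote $x,y$.

For $y$ remote from $P$, define
$$W(P)=\inf\{\kappa>0:\ y\in T(P+\kappa\delta_y)\}.$$
By (A2) and (A3), $0<W(P)\le\sum p_i$. The set $T(P+\kappa\delta_y)$ equals $\{y\}$ for $\kappa>W(P)$ and lies in $T(P)$ for $\kappa<W(P)$. At $\kappa=W(P)$ it contains both $y$ and a point of $T(P)$. Also $W(\delta_x)=1$.

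The threshold does not depend on $y$. Otherwise there are mutually remote $P,y,y'$ with $W_y(P)<\kappa<\kappa'<W_{y'}(P)$. Consider $P+\kappa\delta_y+\kappa'\delta_{y'}$. Deleting $P$ excludes the estimate $y$, deleting $y$ excludes $y'$, and deleting $y'$ excludes any estimate near $P$. This is impossible.

Thus $W$ is invariant under isometries. It is sublinear by (A2), non-decreasing in $P$ by (c), and continuous in the observations and frequencies by (A3).

It is also additive on $C_0$. If $T(P)=T(Q)=\{0\}$, pooling below the two thresholds gives $W(P+Q)\ge W(P)+W(Q)$. The general case follows by adding a small mass at $0$.

On finitely supported signed measures $\mu$, the functional
$$\mu\mapsto\inf\{W(P)-W(Q):\ Q\in C_0,\ P\text{ a sample},\ P\ge\mu+Q\}$$
is therefore finite and sublinear. A linear minorant is integration of a function $K$ satisfying
$$0\le K\le1,\qquad K(P)\le W(P)\ \text{ for all }P,\qquad K(P)=W(P)\ \text{ on }C_0.$$
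Since $W$ is continuous, the upper semicontinuous envelope of $K$ has the same properties. So does the average of this envelope over the orthogonal group. Hence $K$ may be taken radial and upper semicontinuous, and
$$\sum_ip_iK(|x_i-t|)\le W(P),\qquad\text{with equality if }t\in T(P).$$

Conversely, suppose that equality holds at $s$. Since $K(0)=1$, we obtain $W(P+\delta_s)=W(P)+1$. For remote $y$, (A2) gives
$$T\big(P+\delta_s+(W(P)+1)\delta_y\big)=T\big(P+W(P)\delta_y\big)\cap\{s,y\}.$$
The left side contains a point other than $y$, so $s\in T(P)$. Thus $T=T_\rho$ with $\rho=1-K$.

For remote $x,y$, the deletion argument gives $W(\delta_x+\delta_y)=1$, so $K(r)=0$ for $r>2c$. Finally, (A3) and upper semicontinuity give
$$2K(|x|)=\lim_{\kappa\to\infty}\big[W(\kappa\delta_0+\delta_x+\delta_{-x})-\kappa\big].$$
Hence $K$ does not depend on $d$. ∎

## 5 Consequences and example

The reweighting equation for a redescending loss typically has several solutions. The first consequence concerns the choice among them.

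**Corollary 1.** *Let $\rho$ be a Huber, Hampel or Tukey loss with fixed tuning parameters. Exactly one weighted mean estimator satisfies (A1)–(A3) and returns only solutions of equation (2). It is the set of global minimizers $T_\rho$.*

*Proof.* These losses increase strictly until they reach their supremum. Projection therefore shows that all minimizers lie in the convex hull of the data, so $T_\rho$ qualifies. Uniqueness was proved in Section 3. ∎

The second consequence concerns scale equivariance, whose absence motivates the tuning by percentiles in [11].

**Corollary 2.** *Let $T$ be a scale equivariant weighted mean estimator satisfying (A1)–(A3) and one of (a)–(c). Then $T=T_\rho$ with $\rho(r)=r^q$ for some $q\geq1$. If $T$ stays bounded when one observation of some sample is moved arbitrarily, then $q=1$, and $T$ is the spatial median.*

*Proof.* Under (a), scale equivariance makes $\psi$ linear. Under (b), uniqueness gives $\rho(\lambda r)=C(\lambda)\rho(r)$, so the convex function $\rho$ is a multiple of a power $r^q$ with $q\ge1$.

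Under (c), the rejection point could be taken arbitrarily small. For distinct $x,x',y$, we would have $T(2\delta_x+2\delta_{x'}+3\delta_y)=\{y\}$, whereas $T(4\delta_x+3\delta_y)=\{x\}$. This contradicts (A3) as $x'\to x$.

If $q>1$, the term of an outlier in the gradient is unbounded on bounded sets of candidates. The minimizer therefore cannot remain bounded. ∎

**Example.** Fix a trapezoidal fuzzy number $\widetilde U$ and consider observations $\widetilde U+x$, at mutual distances $|x-x'|$. Use Huber's loss, with tuning parameter equal to the median distance to the 1-norm median, as recommended in [11]. Take midpoints for medians of even samples.

| Values of $x$ | Tuning parameter | Estimate |
|---|---|---|
| $-2,-1,0,5,6$ | $2$ | $\widetilde U+1/2$ |
| $-9.5$ and $10.5$, three times each | $10$ | $\widetilde U+1/2$ |
| Both samples pooled | $9.5$ | $\widetilde U+11/8$ |

The two samples agree, but their union gives a different estimate. By Corollary 2, no scale equivariant tuning can retain (A1)–(A3), convex values and resistance to an outlier unless the resulting estimator is the spatial median.

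## 6 Concluding remarks

Under each of three regularity conditions, three qualitative properties of a weighted mean force it to minimize a sum of losses. Under the first condition, which covers the Huber, Hampel and Tukey families, the influence function at a point mass determines the estimator on all samples, including its choice among distant roots.

Two questions are not settled here. The first is whether (A1)–(A3) alone imply the existence of a loss function. The second is whether the loss obtained under (c) must be non-decreasing and continuous.

## References

1. Barczy M, Páles Zs (2024) Axiomatic characterisation of generalized ψ-estimators. arXiv:2409.16240
2. Frongillo R, Kash IA (2015) Vector-valued property elicitation. In: Proc 28th Conference on Learning Theory
3. Gilboa I, Schmeidler D (2003) Inductive inference: an axiomatic approach. Econometrica 71:1–26
4. Kim JS, Scott CD (2012) Robust kernel density estimation. J Mach Learn Res 13:2529–2565
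5. Myerson RB (1995) Axiomatic derivation of scoring rules without the ordering assumption. Soc Choice Welf 12:59–74
6. Páles Zs (1982) Characterization of quasideviation means. Acta Math Acad Sci Hungar 40:243–260
7. Pivato M (2013) Variable-population voting rules. J Math Econ 49:210–221
8. Richter H (1957) Parameterfreie Abschätzung und Realisierung von Erwartungswerten. Bl Dtsch Ges Versicherungsmath 3:147–162
9. Sinova B, Gil MA, Van Aelst S (2016) M-estimates of location for the robust central tendency of fuzzy data. IEEE Trans Fuzzy Syst 24:945–956
10. Sinova B, González-Rodríguez G, Van Aelst S (2018) M-estimators of location for functional data. Bernoulli 24:2328–2357
11. Sinova B, Van Aelst S (2017) Tukey's biweight loss function for fuzzy set-valued M-estimators of location. Adv Intell Syst Comput 456:447–454
12. Sinova B, Van Aelst S, Terán P (2021) M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data. Adv Data Anal Classif 15:267–288
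13. Steinwart I, Pasin C, Williamson RC, Zhang S (2014) Elicitation and identification of properties. In: Proc 27th Conference on Learning Theory
14. Weber S (2006) Distribution-invariant risk measures, information, and dynamic consistency. Math Finance 16:419–441
15. Young HP (1975) Social choice scoring functions. SIAM J Appl Math 28:824–838
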